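# Decentralized Optimization with Nested Edge Sampling in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li and Zhao proved that distributed dual averaging converges under independent edge sampling, for Lipschitz convex objectives in any norm. Their guarantee requires at least order $n/\epsilon^2$ vector transmissions on every network of $n$ nodes. We give a nested sampling method that requires $\mathcal O(n+n^{1-1/q}D^{1/q}/\epsilon)$ transmissions, where $D$ is the diameter of the network and $q\ge2$ is the cotype of the norm. The whole network evaluates only as many subgradients as a single machine would, up to a constant. The norm enters the communication bound through its cotype and martingale (UMD) constants, so the bound is dimension-free for $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, and polylogarithmic in the dimension on the simplex. We also prove a lower bound for all randomized algorithms. For these $\ell_p$ and Schatten-$p$ norms, our bounds match up to a constant on complete graphs and up to a polylogarithm of $n$ on every graph.

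## 1 Introduction

In decentralized optimization, the nodes of a network minimize the average of their private objectives by exchanging vectors with their neighbors. Distributed dual averaging (DDA) [Duchi *et al.*, 2012] does this in any norm. That freedom matters in high dimension: on the probability simplex, it replaces a factor $\sqrt d$ in the error by $\sqrt{\log d}$.

DDA uses every edge in every round. Zhang *et al.* [2019] reduce this cost by sampling edges, and they compare methods at equal communication budgets. Under that comparison, their error bound decays as the inverse square root of the budget. Euclidean methods achieve an inverse linear decay, and on a star network random sampling saves a further factor $\sqrt n$. In other norms, however, these methods pay a power of the dimension.

We obtain both savings in general norms, with short messages. Our method samples a tree of clusters from the top down. Each cluster measures how far its iterates drift from those of its parent, and one randomly signed sum of the drifts travels with the iterate. A Burkholder function lets this single vector control the disagreement of all clusters at once.

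The saving depends on the cotype of the norm. On a complete graph with the $\ell_p$ norm, the optimal error after $B$ transmissions is of order $\sqrt n/B$ for $1<p\le2$, and of order $n^{1-1/p}/B$ for $2\le p<\infty$.

| Method | Vector transmissions |
|---|---|
| DDA-ES [Zhang *et al.*, 2019] | $\tilde{\mathcal O}(n/\epsilon^2)$ |
| Mirror descent with one sampled node per step | $\mathcal O(n+1/\epsilon^2)$ |
| Primal-dual methods [Scaman *et al.*, 2018; Lan *et al.*, 2020] | $\mathcal O(n\,d^{1/p-1/2}/\epsilon)$ |
| Euclidean variance reduction [Woodworth and Srebro, 2016] | $\tilde{\mathcal O}(n+\sqrt n\,d^{1/p-1/2}/\epsilon)$ |
| This paper | $\mathcal O(n+\sqrt n/\epsilon)$ |

Table 1: Cost of accuracy $\epsilon$ on a complete graph, for 1-Lipschitz objectives on the unit ball of $\ell_p^d$ with fixed $1<p<2$. The third and fourth rows aggregate at one node and convert to the Euclidean norm.

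**Related Works:** For non-smooth Euclidean problems, order $1/\epsilon$ communication rounds are necessary and sufficient [Arjevani and Shamir, 2015; Scaman *et al.*, 2018], also on time-varying networks [Kovalev *et al.*, 2024]. Van Elst *et al.* [2026] give a recent primal-dual method with sampled edges. Lan *et al.* [2020] allow general proximal functions, as do Zhang and Jaillet [2025], who also treat hierarchies with several update rates. Both need a strongly convex function on the dual side as well, which brings back a power of $d$ in $\ell_p$.

The closest result is the Euclidean $\sqrt n/\epsilon$ complexity of finite sums with a proximal oracle [Woodworth and Srebro, 2016]. For explicit $\ell_1$–$\ell_\infty$ bilinear problems, Sherman [2017] removes the dimension factor, and Sidford and Tian [2018] combine this with coordinate sampling. We know of no published counterpart for general convex objectives and norms.

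Several of our ingredients are borrowed. Passing one iterate around a network is the idea behind token methods [Johansson *et al.*, 2010; Hendrikx, 2022]. Our mean-zero corrections play the role of the control variates of Point-SAGA [Defazio, 2016]. The function $U$ below is due to Burkholder [1986], and Foster *et al.* [2017] used it with random signs in online learning. Our contribution is to use it to reduce sampling variance across many nodes.

**Notations:** Bold letters are vectors in $\mathbb R^d$, which carries a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. We fix $q\in[2,\infty)$ and put $q'=q/(q-1)$ and $s=q/(2q-1)$, so that $1/s=1+1/q'$. A *sign* is a uniform element of $\{-1,1\}$. A *transmission* sends one vector across one edge.

## 2 Decentralized Optimization with Nested Edge Sampling

### 2.1 Dual Averaging with Independent Edge Sampling (DDA-ES)

Node $i$ of a graph $G=(V,E)$ holds a convex function $f_i$. The goal is to minimize

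$$f(\mathbf w)=\frac1n\sum_{i=1}^n f_i(\mathbf w)$$

over a compact convex set $\Omega$. Let $\mathbf w^*$ be a minimizer.

The proximal function $\psi\ge0$ is continuous and 1-strongly convex on $\Omega$ for the norm $\|\cdot\|$, with $\psi(\mathbf w^*)\le R^2$. Put $\rho=\max_{\mathbf w\in\Omega}\|\mathbf w\|$. Compactness loses nothing: restricting to $\{\psi\le R^2\}$ and placing the minimizer of $\psi$ at the origin gives $\rho\le\sqrt2R$.

**Assumption 1.** *Each $f_i$ is $L$-Lipschitz on $\Omega$. Its oracle returns a function value and a subgradient of dual norm at most $L$.*

**Assumption 2.** *The graph is connected and has $n\ge2$ nodes. Its diameter is denoted by $D$.*

Given a symmetric doubly stochastic matrix $A$ supported on $G$ and a parameter $z>0$, DDA-ES activates edge $(i,j)$ independently in each round with probability $p_{i,j}=a_{i,j}/(a_{i,j}+z)$. Every node evaluates one subgradient per round.

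**Theorem 1** ([Zhang *et al.*, 2019, Theorem 2]). *For admissible $z$ and a suitable step size, the average iterate of any node $i$ after $T$ rounds satisfies, with probability at least $1-1/(T^2n)$,*

$$f(\hat{\mathbf w}_i)-f(\mathbf w^*)\le c\,\frac{RL}{\sqrt T}\,\frac{\log(T\sqrt n)}{\sqrt{1-\kappa(z)}},\tag{1}$$

*where $\kappa(z)=\max_{k\in\{2,n\}}\{\lambda_k^2(A)-2z\lambda_k(A)+2z\}$.*

### 2.2 Dual Averaging with Nested Edge Sampling (DDA-NES)

**Two constants of the norm.** The *cotype constant* $\gamma$ is the least number such that

$$\sum_k\|\mathbf x_k\|^q\le\gamma^q\,\mathbb E\Big\|\sum_k r_k\mathbf x_k\Big\|^q\tag{2}$$

for all finite families of vectors, where the $r_k$ are independent signs. The *UMD constant* $\beta\ge1$ is the least number such that

$$\mathbb E\Big\|\sum_{k=1}^K\sigma_k(\mathbf x_k-\mathbf x_{k-1})\Big\|^q\le\beta^q\,\mathbb E\|\mathbf x_K\|^q\tag{3}$$

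for all martingales $(\mathbf x_k)$ on finite probability spaces and all predictable multipliers $\sigma_k\in[-1,1]$.

Both constants are finite for every norm on $\mathbb R^d$. We use the following known values [Hytönen *et al.*, 2016–2017; Tomczak-Jaegermann, 1974; Randrianantoanina, 2002].

- For $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$ and $q=\max\{2,p\}$, both constants are bounded in terms of $p$ alone.
- For the $\ell_1$ and nuclear norms with $q=2$, we have $\gamma=\mathcal O(1)$ and $\beta=\mathcal O(\log(d+1))$.

**Lemma 2** (Burkholder). *There is a continuous $U:\mathbb R^d\times\mathbb R^d\to\mathbb R$ such that, for all $\mathbf a,\mathbf b$:*

1. *$U(\mathbf a,\mathbf b)\ge\|\mathbf b\|^q-\beta^q\|\mathbf a\|^q$ and $U(\mathbf a,\mathbf 0)\le0$;*
2. *$\mathbf x\mapsto U(\mathbf a+\mathbf x,\mathbf b+\sigma\mathbf x)$ is concave whenever $|\sigma|\le1$.*

**Proof:** See Supplementary Material A.

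**Sampling rates.** A *hierarchy* is a rooted tree whose leaves are the nodes of $G$. We call its vertices *clusters* and write $V$ for the root. Each cluster $C$ has a *center* in $G$, and the center of a leaf is that node. Let $\mu_C$ be the fraction of the leaves that lie below $C$.

For $C\ne V$, let $j_C$ be its depth, and let $\tau_C$ be the distance between its center and its parent's center, or 1 if they coincide. Sums over $C$ always omit the root. Define

$$\omega_C=\frac1{j_C(j_C+1)},\qquad c_C=\frac{j_C\tau_C\mu_C}{\omega_C},\qquad \Psi=\Big(\sum_Cc_C^s\Big)^{1/s},\qquad \lambda_C=\frac{(c_C/\Psi)^s}{16\,j_C\tau_C},\tag{4}$$

and put $\lambda_V=1$. Cluster $C$ will be visited $\lambda_C$ times per round on average. For a run with $T$ rounds and a target of $N$ oracle calls, set

$$m_C=\Big\lceil\sum_{C'\text{ child of }C}\frac{\lambda_{C'}}{\lambda_C}\Big\rceil,\qquad \pi_{C'}=\frac{\lambda_{C'}}{m_C\lambda_C}\qquad\text{for a non-leaf }C,$$

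$$m_i=\Big\lceil\frac N{nT\lambda_i}\Big\rceil,\qquad \pi_i^\circ=\frac N{nT\lambda_im_i}\qquad\text{for a leaf }i.$$

Since $\sum_C\lambda_C\le1$, we have $m_V=1$.

A *step* of a cluster records a point $\mathbf w\in\Omega$. At a leaf $i$, it then calls the oracle at $\mathbf w$ with probability $\pi_i^\circ$. At a non-leaf, it selects at most one child, choosing $C'$ with probability $\pi_{C'}$, and opens a *visit* to that child with *anchor* $\mathbf w$.

A visit to $C$ consists of $m_C$ steps of $C$ and closes by drawing a fresh sign $r$. Round $t$ consists of one step of the root, after which each non-root cluster draws a fresh sign $\chi_{C,t}$.

**The objective.** A visit to $C$ with anchor $\mathbf a$ and recorded points $\mathbf w_1,\dots,\mathbf w_{m_C}$ has *drift*

$$\mathbf h=\frac1{m_C}\sum_k\mathbf w_k-\mathbf a.$$

Let $\boldsymbol\Delta_{C,t}$ be the total drift of the visits to $C$ in round $t$, and define

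$$\boldsymbol\theta_C=\sum_t\boldsymbol\Delta_{C,t},\qquad \boldsymbol\theta'_C=\sum_{\text{visits to }C}r\,\mathbf h,\qquad \boldsymbol\theta''_C=\sum_t\chi_{C,t}\boldsymbol\Delta_{C,t},\qquad \mathbf y=\sum_C\omega_C\boldsymbol\theta'_C.$$

During the run, these sums range over the visits opened so far. We make them affine functions of $\mathbf x$ by substituting $\mathbf x$ for every point that an open visit has yet to record. Let

$$P(\mathbf x)=\overline{\mathbb E}\Big[2(\gamma\beta^2)^q\,U(\mathbf x,\mathbf y)+\sum_C\omega_C^q\big(U(\boldsymbol\theta'_C,\boldsymbol\theta_C)+U(\boldsymbol\theta'_C,\boldsymbol\theta''_C)\big)\Big],\tag{5}$$

where $\overline{\mathbb E}$ averages over the signs not yet drawn. The algorithm maintains

$$F(\mathbf x)=Z(\mathbf x)+\frac1\eta\psi(\mathbf x)-\alpha P(\mathbf x),\tag{6}$$

where $Z$ is affine and $\eta,\alpha>0$. The first two terms are those of ordinary dual averaging.

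**Moves.** Recording a point (together with the choice of a child) and closing a visit are both called *moves*. A move has finitely many outcomes $k$, with fixed probabilities $\pi_k$. Write $F_k(\mathbf x;\mathbf w)$ for what (6) would become under outcome $k$ if $\mathbf w$ were the recorded point. For a closing move, $F_k$ does not depend on $\mathbf w$.

**Lemma 3.** *The function $F$ is always $1/\eta$-strongly convex. For every move there are $\mathbf w\in\Omega$ and vectors $\mathbf v_k$ with $\sum_k\pi_k\mathbf v_k=\mathbf 0$ such that, for each $k$, the point $\mathbf w$ minimizes $F_k(\cdot\,;\mathbf w)+\langle\mathbf v_k,\cdot-\mathbf w\rangle$ over $\Omega$.*

**Proof:** See Supplementary Material A.

To *make* a move, we compute this $\mathbf w$ and these $\mathbf v_k$, draw the outcome $k$, and add $\langle\mathbf v_k,\cdot-\mathbf w\rangle$ to $Z$. The recorded point is therefore fixed before the outcome is drawn.

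> **Algorithm 1** Dual Averaging with Nested Edge Sampling (**DDA-NES**)
>
> **Input:** A hierarchy and parameters $N,T,\eta,\alpha$.
>
> **Initialize:** $Z\equiv0$.
>
> **For** $t=1,\dots,T$: run Step$(V)$, call its recorded point $\mathbf w^t$, and draw the signs $\chi_{C,t}$.
>
> **Output:** $\hat{\mathbf w}=\frac1T\sum_t\mathbf w^t$, sent to all nodes along a spanning tree.
>
> **Procedure** Step$(C)$:
>
> 1. Make the move that records a point $\mathbf w$ and possibly opens a visit to a child.
> 2. If $C$ is a leaf $i$, then with probability $\pi_i^\circ$ obtain $\mathbf g\in\partial f_i(\mathbf w)$ and add $\langle\mathbf g,\cdot-\mathbf w\rangle$ to $Z$.
> 3. If a visit to $C'$ was opened, run Step$(C')$ exactly $m_{C'}$ times, and then make the move that closes the visit.

**Remark:** We would like to subtract a penalty on $\sum_C\omega_C^q\|\boldsymbol\theta_C\|^q$ from the objective, but doing so directly can destroy convexity. The penalty (5) works in two stages. Its local terms compare each $\boldsymbol\theta_C$ with the signed sum $\boldsymbol\theta'_C$. The signed sums are disjoint parts of one martingale $\mathbf y$, so (2) and (3) bound all of them by $\mathbf y$. The first term of (5) then controls $\mathbf y$.

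### 2.3 Node-Wise Implementation of DDA-NES

A token performs the steps of $C$ at the center of $C$. Between visits, the parent's center stores $\boldsymbol\theta_C$, $\boldsymbol\theta'_C$, $\boldsymbol\theta''_C$ and the latest $\boldsymbol\Delta_{C,t}$. It draws $\chi_{C,t}$ privately when it next sees the token in a later round.

A term of (5) whose cluster has no open visit is constant in $\mathbf x$. The token therefore needs only the gradient of $Z$, the part of $\mathbf y$ from closed visits, and six vectors for each open visit: the four above, the anchor, and the sum of the recorded points. It also carries a few counters.

A visit to $C$ moves at most $6j_C+2\le8j_C$ vectors across at most $2\tau_C$ edges. By (4), the expected number of transmissions per round is at most

$$\sum_C16\,j_C\tau_C\lambda_C=1.\tag{7}$$

## 3 Convergence Analysis

### 3.1 Convergence Rate

**Theorem 4.** *Let Assumptions 1 and 2 hold. Take any norm, any hierarchy and any integers $N,T\ge1$, and set*

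$$\eta=\frac{\sqrt2R}{L\sqrt N},\qquad \alpha=\frac{32\beta^2L\Psi N}{T(\gamma\beta^3\rho)^{q-1}}.$$

*In expectation, DDA-NES makes $N$ oracle calls and at most $T+n-1$ transmissions in the whole network. Every node outputs $\hat{\mathbf w}\in\Omega$, and*

$$\mathbb Ef(\hat{\mathbf w})-f(\mathbf w^*)\le\frac{\sqrt2\,RL}{\sqrt N}+96\,\gamma\beta^5\,\frac{\rho L\Psi}{T}.\tag{8}$$

**Proof:** See Supplementary Material B.

With $N=T$, the leading term of (8) contains neither the logarithm nor the spectral gap of (1). Moreover, a round now costs one oracle call and at most one transmission on average.

**Corollary 5.** *All nodes can obtain an $\epsilon$-optimal point with probability at least $1-\delta$, using in the worst case*

$$\mathcal O\Big(\Big(n+\gamma\beta^5\Psi\frac{\rho L}\epsilon\Big)\log\frac2\delta\Big)\text{ transmissions and }\ \mathcal O\Big(\Big(n+\frac{R^2L^2}{\epsilon^2}\Big)\log\frac2\delta\Big)\text{ oracle calls.}$$

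**Proof:** Choose $N,T$ so that (8) is at most $\epsilon/6$. Abort a run if either cost exceeds six times its expected bound. By Markov's inequality, a run finishes with error at most $\epsilon$ with probability at least $1/2$. Perform $\lceil\log_2(2/\delta)\rceil$ independent runs, evaluate $f$ at each output over a spanning tree, and keep the best. ∎

### 3.2 Convergence Comparison

We first express (1) in terms of communication. Writing $\lambda_2=\lambda_2(A)$, we have $1-\kappa(z)\le(1-\lambda_2)(1+\lambda_2-2z)$. A finite bound thus requires $z<1$, and then $p_{i,j}\ge a_{i,j}/2$. The expected number of edges used per round is

$$\sum_{i<j}p_{i,j}\ge\frac14\operatorname{tr}(I-A)\ge\frac{(n-1)(1-\lambda_2)}4\ge\frac{(n-1)(1-\kappa(z))}8.$$

For every $G$, $A$ and $z$, certifying accuracy $\epsilon$ through (1) therefore takes $\Omega(nR^2L^2/\epsilon^2)$ transmissions, and at least that order of oracle calls.

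To evaluate our bound, define

$$\Phi_q(G)=\max\ \tau\,k^{2-1/q}\,\frac\nu n,\tag{9}$$

where the maximum is over families of $k\ge2$ sets of $\nu$ nodes each, at pairwise distance at least $\tau\ge1$.

**Proposition 6.** *Every connected graph has a hierarchy with $\Psi=\mathcal O_q(n^{1-1/q}D^{1/q})$, and a hierarchy with $\Psi=\mathcal O(\Phi_q(G)\log^9(2n))$.*

**Proof:** See Supplementary Material C.

For $\ell_p$ and Schatten-$p$ norms with fixed $1<p\le2$, the cost at constant success probability is thus $\mathcal O(n+\sqrt{nD}\,\rho L/\epsilon)$ transmissions. On the simplex with the entropy, it is $\mathcal O(n+\sqrt{nD}\,L\log^5(d+1)/\epsilon)$. In these settings we gain a factor of order $\sqrt{n/D}/\epsilon$ over (1) in the accuracy-dependent term, up to the constants of the norm.

### 3.3 Optimality of Nested Edge Sampling

Our lower bound allows shared randomness, adaptive choices of edges and messages of unlimited length. Algorithms run in synchronous rounds, and node $i$ accesses $f_i$ through oracle calls at points of $\Omega$.

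**Theorem 7.** *Let $B\ge n$ and $Q\ge1$ be integers, and let $M\ge c_0B^8\log(BQ)$ for a sufficiently large absolute constant $c_0$. Suppose that a linear map $J:\mathbb R^d\to\ell_q^M$ has norm at most 1, and that $J\Omega$ contains the ball of radius $\rho/2$ about the origin.*

*Consider any algorithm that sends at most $B$ messages and uses at most $Q$ rounds and $Q$ oracle calls per node. For any designated node, there is an instance satisfying Assumption 1 on which that node's output obeys*

$$f(\hat{\mathbf w})-f(\mathbf w^*)\ge\frac{\Phi_q(G)\,\rho L}{432\,B}$$

*with probability at least $1/2$.*

**Proof:** See Supplementary Material D.

For a family of norms, let $\mathcal E(G,B)$ be the least error, in units of $\rho L$, that can be guaranteed with probability $2/3$ on balls of every dimension using $B$ transmissions. The numbers of rounds and oracle calls may be polynomial in the dimension.

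**Corollary 8.** *Let $B\ge c_1n$ for a sufficiently large absolute constant $c_1$.*

*(a) For $\ell_p$ or Schatten-$p$ norms with fixed $1<p<\infty$ and $q=\max\{2,p\}$, every connected graph satisfies*

$$\Omega\big(\Phi_q(G)/B\big)\le\mathcal E(G,B)\le\mathcal O_p\big(\Phi_q(G)\log^9(2n)/B\big).$$

*(b) For the same norms, $\mathcal E(G,B)=\Theta_p(n^{1-1/q}/B)$ on complete graphs. The worst case over graphs of diameter at most $D<n$ is $\Theta_p(n^{1-1/q}D^{1/q}/B)$.*

*(c) Let $X$ be any infinite-dimensional UMD Banach space, and let $q'$ be the supremum of the Rademacher types of $X^*$. For the finite-dimensional quotients of $X$, we have $\mathcal E(G,B)=n^{o(1)}\Phi_q(G)/B$.*

**Proof:** See Supplementary Material D.

## 4 Conclusion

Nested edge sampling makes the communication term of the error inversely proportional to the budget in every norm, while retaining the oracle cost of a single machine. For UMD norms, the optimal dependence on the network is described by $\Phi_q(G)$, up to the factors in Corollary 8.

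These results concern communication and oracle complexity. The method uses a hierarchy computed from the graph, and its token moves sequentially. We do not bound the arithmetic needed to evaluate $U$ or to make a move. We also do not claim that the factors $\beta^5$ and $\log^9(2n)$ are sharp.

## Supplementary Material

### A Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** We recall Burkholder's construction. Let

$$U(\mathbf a,\mathbf b)=\sup\ \mathbb E\Big[\Big\|\mathbf b+\sum_k\sigma_k\mathbf d_k\Big\|^q-\beta^q\Big\|\mathbf a+\sum_k\mathbf d_k\Big\|^q\Big],$$

where the supremum is over finite mean-zero martingale difference sequences $(\mathbf d_k)$ and predictable $\sigma_k\in[-1,1]$. The empty sequence gives the lower bound in property 1, and (3) gives $U(\mathbf 0,\mathbf 0)=0$.

Suppose that $(\mathbf a,\mathbf b)$ is a convex combination of two points on a line of direction $(\mathbf x,\sigma\mathbf x)$. Take one martingale step to these two points and continue with arbitrary sequences from each. Taking suprema gives the concavity inequality in property 2.

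Since $U>-\infty$, finiteness at one point of such a line implies finiteness on the whole line. Every point is reached from the origin along two such lines, with $\sigma=1$ and $\sigma=-1$, so $U$ is finite. It is separately concave in $\mathbf a+\mathbf b$ and $\mathbf a-\mathbf b$, hence continuous [Rockafellar, 1970, Theorem 10.7]. Finally, $U(\cdot,\mathbf 0)$ is even and concave, so it is at most $U(\mathbf 0,\mathbf 0)=0$. ∎

**Proof of Lemma 3.** Fix the undrawn signs. Suppose that $C$ has an open visit with sign $r_C$ and a fraction $u_C\in[0,1]$ of its points unrecorded. The coefficients of $\mathbf x$ in $\boldsymbol\theta_C$, $\boldsymbol\theta'_C$ and $\boldsymbol\theta''_C$ are then $u_C$, $r_Cu_C$ and $\chi_{C,t}u_C$. By Lemma 2, both local terms of $C$ in (5) are concave.

The coefficient of $\mathbf x$ in $\mathbf y$ is $\sum_{C\text{ open}}\omega_Cr_Cu_C$. At most one visit is open at each depth, so its absolute value is at most $\sum_{j\ge1}1/(j(j+1))=1$. Hence $U(\mathbf x,\mathbf y)$ is concave too. Thus $P$ is concave and $F$ is $1/\eta$-strongly convex.

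The same argument shows that $F_k(\mathbf x;\mathbf w)=\psi(\mathbf x)/\eta+H_k(\mathbf x;\mathbf w)$, where $H_k$ is jointly continuous and is convex in $\mathbf x$ on all of $\mathbb R^d$. The map

$$\mathbf w\mapsto\arg\min_{\mathbf x\in\Omega}\sum_k\pi_kF_k(\mathbf x;\mathbf w)$$

is therefore single-valued and continuous. By Brouwer's theorem it has a fixed point $\mathbf w$.

By the subdifferential sum rule, there are $\boldsymbol\xi_k\in\partial_{\mathbf x}H_k(\mathbf w;\mathbf w)$ such that $-\bar{\boldsymbol\xi}=-\sum_k\pi_k\boldsymbol\xi_k$ is a subgradient at $\mathbf w$ of $\psi/\eta$ restricted to $\Omega$. Put $\mathbf v_k=\bar{\boldsymbol\xi}-\boldsymbol\xi_k$. These vectors have mean zero, and each corrected function has zero as a subgradient at $\mathbf w$ relative to $\Omega$. ∎

### B Proof of Theorem 4

The run makes a bounded number of finite random choices, so its probability space is finite. Write $\mathbb E_t$ for expectation given the first $t$ rounds.

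By induction on depth, given the previous rounds, a round contains on average $\lambda_C$ visits to $C$ and $\lambda_Cm_C$ steps of $C$. The expected number of oracle calls is therefore $T\sum_i\lambda_im_i\pi_i^\circ=N$. Equation (7) and the final broadcast give the bound on transmissions.

Unless stated otherwise, all sums now take their final values. Put

$$Y^q=\sum_C\omega_C^q\,\mathbb E\big(\|\boldsymbol\theta_C\|^q+\|\boldsymbol\theta''_C\|^q\big),\qquad Y_0=\gamma\beta^3\rho.$$

**Lemma 9.** *The oracle calls satisfy*

$$\mathbb E\sum_{\text{calls}}\langle\mathbf g,\mathbf w-\mathbf w^*\rangle\le\sqrt{2N}\,RL+2\alpha Y_0^q-\alpha Y^q.$$

**Proof.** We follow $\min_\Omega F$ through the run. Initially $P\le0$ by Lemma 2, so the minimum is nonnegative.

Every move satisfies $\sum_k\pi_kF_k(\mathbf w;\mathbf w)=F(\mathbf w)$. Indeed, in a recording move evaluated at $\mathbf x=\mathbf w$, the recorded point equals its substitute, and a newly opened visit has zero drift. In a closing move, the identity is the definition of $\overline{\mathbb E}$. By Lemma 3, the expected minimum after the move is thus $F(\mathbf w)\ge\min_\Omega F$.

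An oracle call is made at the current minimizer $\mathbf w$. By strong convexity, it lowers the minimum by at most

$$\max_{\mathbf x}\Big\{L\|\mathbf x-\mathbf w\|-\frac{\|\mathbf x-\mathbf w\|^2}{2\eta}\Big\}=\frac{\eta L^2}2.$$

The signs $\chi_{C,t}$ are drawn when no visit is open, so they change $F$ by a constant of mean zero.

It follows that the final $F$ satisfies $\mathbb EF(\mathbf w^*)\ge-\eta L^2N/2$. Each correction $\langle\mathbf v_k,\mathbf w^*-\mathbf w\rangle$ has mean zero, so

$$\mathbb E\sum_{\text{calls}}\langle\mathbf g,\mathbf w-\mathbf w^*\rangle\le\frac{R^2}\eta+\frac{\eta L^2N}2-\alpha\,\mathbb EP(\mathbf w^*).\tag{10}$$

The first two terms on the right sum to $\sqrt{2N}RL$.

To bound the last term, add up $\mathbf y$ in the order in which visits close. Its increments are $\omega_Cr\mathbf h$, where $C$ and $\mathbf h$ are known before $r$ is drawn. Thus $\mathbf y$ is the final value of a martingale. For any fixed signs $r'_C$, the vector $\sum_Cr'_C\omega_C\boldsymbol\theta'_C$ is a transform of this martingale by predictable signs. Averaging over independent $r'_C$, (2) and (3) give

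$$\sum_C\omega_C^q\,\mathbb E\|\boldsymbol\theta'_C\|^q\le\gamma^q\,\mathbb E\Big\|\sum_Cr'_C\omega_C\boldsymbol\theta'_C\Big\|^q\le(\gamma\beta)^q\,\mathbb E\|\mathbf y\|^q.$$

Applying the lower bound of Lemma 2 to each term of (5), we obtain

$$\mathbb EP(\mathbf w^*)\ge2(\gamma\beta^2)^q\big(\mathbb E\|\mathbf y\|^q-\beta^q\rho^q\big)+Y^q-2\beta^q\sum_C\omega_C^q\,\mathbb E\|\boldsymbol\theta'_C\|^q\ge Y^q-2Y_0^q.$$

Substituting into (10) proves the lemma. ∎

The next lemma passes from observed drifts to conditionally expected drifts. This is the purpose of $\boldsymbol\theta''_C$.

**Lemma 10.** *Let $\mathbf s_C=\sum_t\mathbb E_{t-1}\boldsymbol\Delta_{C,t}$. Then*

$$\sum_C\frac{\mu_C}{\lambda_C}\,\mathbb E\|\mathbf s_C\|\le32\beta^2\Psi Y.$$

**Proof.** Fix $C$ and drop it from the notation. Write $|\mathbf u|_q=(\mathbb E\|\mathbf u\|^q)^{1/q}$. Let $r'_1,\dots,r'_T$ be signs independent of the run, and put $\mathbf u=\sum_tr'_t\boldsymbol\Delta_t$. With $\mathbb E_t$ acting only on the randomness of the run, orthogonality of the signs gives

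$$\boldsymbol\theta-\mathbf s=\sum_t(\mathbb E_t-\mathbb E_{t-1})\boldsymbol\Delta_t=\mathbb E_{r'}\sum_tr'_t\,(\mathbb E_t-\mathbb E_{t-1})\mathbf u.$$

For fixed $r'$, the last sum is a transform of the martingale $\mathbb E_t\mathbf u$. Jensen's inequality and (3) yield $|\boldsymbol\theta-\mathbf s|_q\le\beta|\mathbf u|_q$.

Given the run, the products $r'_t\chi_t$ are again independent signs. Hence $\mathbf u$ has the same law as $\sum_tr'_t\chi_t\boldsymbol\Delta_t$. Since $\chi_t$ is drawn after $\boldsymbol\Delta_t$ is known, the vectors $\chi_t\boldsymbol\Delta_t$ are martingale differences, and their sum is $\boldsymbol\theta''$. So (3) gives $|\mathbf u|_q\le\beta|\boldsymbol\theta''|_q$. Therefore

$$\mathbb E\|\mathbf s\|\le|\boldsymbol\theta|_q+\beta^2|\boldsymbol\theta''|_q\le2\beta^2\big(|\boldsymbol\theta|_q^q+|\boldsymbol\theta''|_q^q\big)^{1/q}.$$

By (4), $\mu_C/(\lambda_C\omega_C)=16\Psi(c_C/\Psi)^{1-s}$. Since $(1-s)q'=s$, these numbers have $\ell_{q'}$ norm $16\Psi$. Hölder's inequality over $C$ completes the proof. ∎

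**Proof of (8).** For every cluster, including the root, define

$$\bar{\mathbf w}_C=\frac1{T\lambda_Cm_C}\sum_t\mathbb E_{t-1}\big[\text{sum of the points recorded by }C\text{ in round }t\big].$$

The weights in this expression sum to one, so $\bar{\mathbf w}_C\in\Omega$. The point $\mathbf w^t$ is determined by the first $t-1$ rounds, so $\bar{\mathbf w}_V=\hat{\mathbf w}$.

Let $C^+$ be the parent of $C$. Each point recorded by $C^+$ becomes an anchor for $C$ with conditional probability $\pi_C$, and $\pi_C\lambda_{C^+}m_{C^+}=\lambda_C$. By the definition of the drift,

$$\mathbf s_C=T\lambda_C(\bar{\mathbf w}_C-\bar{\mathbf w}_{C^+}).$$

Telescoping from the root to each leaf and using the Lipschitz property gives

$$f(\hat{\mathbf w})\le\frac1n\sum_if_i(\bar{\mathbf w}_i)+\frac LT\sum_C\frac{\mu_C}{\lambda_C}\|\mathbf s_C\|.\tag{11}$$

Each point recorded by leaf $i$ is queried with conditional probability $N/(nT\lambda_im_i)$. The subgradient inequality and Jensen's inequality therefore give

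$$\mathbb E\sum_{\text{calls}}\langle\mathbf g,\mathbf w-\mathbf w^*\rangle\ge N\,\mathbb E\Big[\frac1n\sum_if_i(\bar{\mathbf w}_i)-f(\mathbf w^*)\Big].\tag{12}$$

Combine (11) and (12) with Lemmas 9 and 10. Since $32\beta^2L\Psi/T=\alpha Y_0^{q-1}/N$,

$$\mathbb Ef(\hat{\mathbf w})-f(\mathbf w^*)\le\frac{\sqrt2RL}{\sqrt N}+\frac\alpha N\big(2Y_0^q-Y^q+YY_0^{q-1}\big).$$

As $YY_0^{q-1}\le Y^q+Y_0^q$, the last term is at most $3\alpha Y_0^q/N=96\gamma\beta^5\rho L\Psi/T$. ∎

### C Proof of Proposition 6

We use throughout that $c_C\le2j_C^3\tau_C\mu_C$.

**The diameter bound.** Let $H$ be the least integer with $2^H>D$, and put $b_j=2^{H-j}$ for $0\le j\le H$. As centers at depth $j$, take a maximal set of nodes at pairwise distance at least $b_j$. There is one center at depth 0, and every node is a center at depth $H$. By maximality, each center at depth $j\ge1$ can be attached to a center at depth $j-1$ within distance $2b_j$. Delete the clusters that have no depth-$H$ node below them.

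For $j\ge1$, the open balls of radius $b_j/2$ about the centers are disjoint. By connectivity, each contains at least $b_j/2$ nodes. So there are at most $2n/b_j$ clusters at depth $j$, and concavity gives $\sum\mu_C^s\le(2n/b_j)^{s/q'}$ at that depth. Hence

$$\Psi^s\le\sum_{j=1}^H\big(4j^3b_j(2n/b_j)^{1/q'}\big)^s.$$

Since $b_j\le2^{1-j}D$, the sum is $\mathcal O_q\big((n^{1/q'}D^{1/q})^s\big)$.

**The bound in terms of $\Phi_q$.** We use region growing [Awerbuch, 1985]. Put $\Lambda=1+\lceil\log_2n\rceil$ and $b_t=(4\Lambda)^t$. We construct successively coarser partitions of the nodes, with these properties at stage $t$:

- Each cluster contains its center and lies within distance $b_{t+1}/3$ of it.
- Each cluster contains a *core* with at least half of its nodes.
- Distinct cores are at distance at least $b_t/3$.

Stage 0 consists of the singletons. At stage $t\ge1$, choose an unused cluster of stage $t-1$, with center $o$. Let $W_k$ be the union of the unused clusters whose centers are within distance $kb_t$ of $o$. Take the least $k\ge0$ with $|W_{k+1}|\le2|W_k|$; then $k+1\le\Lambda$. Make $W_{k+1}$ a cluster with center $o$ and core $W_k$, mark its parts as used, and repeat.

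The new radius is at most $\Lambda b_t+b_t/3\le b_{t+1}/3$. Every unused center is farther than $b_t$ from every center in the core. Hence every unused node is at distance at least $b_t-2b_t/3$ from the core, which proves the three properties. A single cluster remains after at most $\Lambda$ stages.

Order the clusters of stage $t$ by decreasing core size, and let $\mu_1,\mu_2,\dots$ be their masses. For $k\ge2$, apply (9) to equal-sized subsets of the first $k$ cores. Since $2-1/q=1/s$, this gives $b_t\mu_k\le6\Phi_qk^{-1/s}$, and so

$$\sum_{k\ge2}(b_t\mu_k)^s\le(6\Phi_q)^s\Lambda.$$

Call a cluster *heavy* if its mass exceeds $1/2$, and *light* otherwise. If the first cluster is light, then $\mu_1^s\le(\sum_{k\ge2}\mu_k)^s\le\sum_{k\ge2}\mu_k^s$. Thus the light clusters of each stage contribute at most $2(6\Phi_q)^s\Lambda$.

The heavy clusters form a chain. Contract this chain to the root, and choose the root's center inside its smallest member. A light cluster of stage $t$ now has $\tau_C\le2b_{t+2}/3\le11\Lambda^2b_t$, because its center and its new parent's center both lie in its original parent. Its depth is at most $\Lambda$. Summing over the stages and using $1/s\le2$,

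$$\Psi\le22\Lambda^5\cdot6\Phi_q\cdot(2\Lambda^2)^{1/s}=\mathcal O(\Lambda^9\Phi_q).\qquad∎$$

### D Proofs of Theorem 7 and Corollary 8

We use the alternating chains of Arjevani and Shamir [2015] and the pairing of components of Woodworth and Srebro [2016]. Random signs hide the chains, as in Diakonikolas and Guzmán [2019].

**The instance.** Take sets attaining (9) and form $h=\lfloor k/2\rfloor\ge k/3$ pairs. Call one set of each pair *odd* and the other *even*. The open $\tau/2$-neighborhoods of the sets are disjoint, and each has at least $\tau/2$ nodes. Thus $\tau h\le n\le B$. Put

$$K=1+\Big\lceil\frac{4B}{\tau h}\Big\rceil\le\frac{6B}{\tau h},\qquad \epsilon_0=\frac{\rho L}{2Kh^{1/q}},\qquad \delta_0=\frac{\epsilon_0}{4K}.$$

Choose $hK$ disjoint blocks of $m=\lfloor M/(hK)\rfloor$ coordinates of $\ell_q^M$, indexed by a pair $a$ and a position $1\le l\le K$. Draw independent uniform sign vectors $\boldsymbol\xi_{a,l}$ supported on these blocks. Define

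$$u_{a,l}(\mathbf x)=m^{-1/q'}\langle\boldsymbol\xi_{a,l},J\mathbf x\rangle,\qquad S_{a,l}(\mathbf x)=LK^{-1/q'}\sum_{b=1}^l(-1)^bu_{a,b}(\mathbf x),$$

with $S_{a,0}=0$. Each $S_{a,l}$ is a linear functional of norm at most $L$. The nodes of the odd and even sets of pair $a$ hold, respectively,

$$f_a^{\rm odd}=\max\Big\{-\epsilon_0,\ \max_{l\text{ odd}}(S_{a,l}-l\delta_0)\Big\},\qquad f_a^{\rm even}=\max_{l\text{ even}}(-S_{a,l}-l\delta_0),$$

where $0\le l\le K$. All other nodes hold zero. The oracle returns the gradient of the first maximizing piece.

We have $f_a^{\rm odd}+f_a^{\rm even}\ge-\epsilon_0$ everywhere. By assumption, some $\mathbf w^*\in\Omega$ has $J\mathbf w^*=\frac\rho2(hKm)^{-1/q}\sum_{a,l}\boldsymbol\xi_{a,l}$. At this point, $S_{a,l}$ equals $-\epsilon_0$ for odd $l$ and 0 for even $l$. Thus every pair attains its minimum $-\epsilon_0$ at $\mathbf w^*$.

**Levels.** A *schedule* is a set of at most $B$ triples (round, sender, adjacent receiver). There are at most $(Qn^2+1)^B$ schedules.

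For a fixed schedule and a pair $a$, give each node a *level*, initially 1 in the odd set and 0 elsewhere. A scheduled message raises the receiver's level to the sender's, if that is larger. A receiver in the odd set then rounds its level up to an odd number, and one in the even set rounds up to an even number.

If some node reaches level $K$, a time-ordered sequence of messages has travelled between the two sets $K-1$ times. Each trip contains at least $\tau/2$ messages sent from the open $\tau/2$-neighborhood of the set where it starts. These neighborhoods are disjoint, so at most $2B/(\tau(K-1))\le h/2$ pairs reach level $K$.

**Truncated runs.** For each schedule, define a modified run in which only scheduled messages are delivered and each node stops querying after $Q$ calls. Its oracle omits the pieces whose index exceeds the node's current level. The algorithm may act arbitrarily on histories that cannot arise from a true instance.

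By induction, a node's view in this run depends only on the algorithm's randomness and on those $\boldsymbol\xi_{a,l}$ with $l$ at most its level for $a$. Let $\mathbf x\in\Omega$ be one of its queries or its output, and let $l$ exceed its level for $a$. Then $\boldsymbol\xi_{a,l}$ is independent of $\mathbf x$. A block of $J\mathbf x$ has Euclidean norm at most $m^{1/2-1/q}\rho$, so Hoeffding's inequality gives

$$\Pr\Big(|u_{a,l}(\mathbf x)|>\frac{\delta_0}{LK}\Big)\le2\exp\Big(-\frac{m\delta_0^2}{2\rho^2L^2K^2}\Big)\le2\exp\Big(-\frac m{128hK^6}\Big).$$

Over all schedules there are at most $(Qn^2+1)^B(nQ+1)hK$ such events. Since $hK\le6B$ and $M\ge c_0B^8\log(BQ)$, with probability at least $1/2$ none occurs. This union bound also accounts for information conveyed by the timing or absence of messages.

**The true run.** Assume that none of these events occurs. A query $\mathbf x$ made at level $l_0$ satisfies $|S_{a,l}(\mathbf x)-S_{a,l_0}(\mathbf x)|\le\delta_0$ for all $l>l_0$. At a node of pair $a$, the index $l_0$ has the parity of that node's pieces, and every omitted piece has index at least $l_0+2$. Every omitted piece is therefore strictly smaller than piece $l_0$, so truncation changes no answer. By induction over the rounds, the true run equals the truncated run of its own schedule.

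For each of the at least $h/2$ pairs that do not reach level $K$, the output satisfies $|S_{a,K}(\hat{\mathbf w})-S_{a,K-1}(\hat{\mathbf w})|\le\delta_0$. Keeping only pieces $K-1$ and $K$ gives

$$f_a^{\rm odd}(\hat{\mathbf w})+f_a^{\rm even}(\hat{\mathbf w})\ge-2K\delta_0=-\epsilon_0/2.$$

Consequently,

$$f(\hat{\mathbf w})-f(\mathbf w^*)\ge\frac\nu n\cdot\frac h2\cdot\frac{\epsilon_0}2\ge\frac\nu n\cdot\frac{\tau h^{2-1/q}\rho L}{48B}\ge\frac{\Phi_q(G)\rho L}{432B}.$$

By averaging, some fixed choice of the sign vectors gives this bound with probability at least $1/2$ over the algorithm's randomness. This proves Theorem 7. ∎

**Proof of Corollary 8.** The upper bounds follow from Corollary 5 with $\delta=1/3$ and Proposition 6. By John's theorem, every norm has a quadratic $\psi$ with $R^2\le d\rho^2$. The numbers of oracle calls and rounds are therefore polynomial in $d$.

(a) It suffices to find maps $J$ with $M$ at least a fixed positive power of $d$, for large $d$. For $p\ge2$, use the identity on $\ell_p^d$ or the diagonal of a matrix. For Schatten norms with $p<2$, use the first row of the matrix. For $\ell_p^d$ with $1<p<2$, the dual space has a subspace of dimension $\Omega_p(d^{2-2/p})$ that is 2-isomorphic to a Euclidean space [Figiel *et al.*, 1977]. Take $J$ to be the adjoint of the embedding, scaled to have norm 1.

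(b) Taking all singletons in (9) gives $\Phi_q(G)\ge n^{1-1/q}$, which settles complete graphs and bounded $D$. For larger $D$, attach $\Theta(n/D)$ paths, at least two, of length $\lfloor D/2\rfloor$ to one node, and attach any remaining nodes to it directly. The outer halves of the paths give $\Phi_q(G)=\Omega(n^{1-1/q}D^{1/q})$.

(c) A UMD space is reflexive and its dual has nontrivial type [Hytönen *et al.*, 2016–2017], so $q<\infty$. Fix $\tilde q>q$. Then $X^*$ has type $\tilde q/(\tilde q-1)$, so the quotients of $X$ have uniformly bounded cotype-$\tilde q$ constants. They also inherit the UMD constant of $X$. Since $\Phi_{\tilde q}\le n^{1/q-1/\tilde q}\Phi_q$, letting $\tilde q$ approach $q$ gives the upper bound.

By the Maurey–Pisier theorem [1976], $X^*$ contains a 2-isomorphic copy of $\ell_{q'}^M$ for every $M$. Hence $X$ has an $M$-dimensional quotient that is 2-isomorphic to $\ell_q^M$, and Theorem 7 gives the lower bound. ∎
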